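\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\tP}{\widetilde{\mathbb{P}}_n}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\psitr}{\hat\psi^{\mathrm{tr}}}

\title{A Short Proof of the Convergence Rate of Targeted Regularization\\ with Exponential Dispersion Family Outcomes}
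\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Targeted regularization debiases a neural estimate of a dose--response curve by fitting a spline fluctuation along with the network. For outcomes in an Exponential Dispersion Family (EDF), Li et al.\ give the $L^2$ rate $n^{-1/3}\sqrt{\log n}+r_1r_2+r_2^2$, where $r_1$ and $r_2$ are the rates of the propensity and outcome models. We give a short, self-contained proof. First, we write down the fluctuation that removes the plug-in error exactly on the observed covariates. Second, we compare the loss at the fitted spline with the loss at a spline approximation of this fluctuation. An elementary convexity lemma shows that the fitted spline is bounded, so the comparison works for arbitrary $r_1$ and $r_2$. No influence function, von Mises expansion, matrix inverse or entropy bound is needed, and the factor $\sqrt{\log n}$ disappears.
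\end{abstract}

\section{Introduction}

Targeted Maximum Likelihood Estimation (TMLE) corrects a plug-in estimator by moving the outcome model along a suitable fluctuation \citep{vdl2011}. \citet{shi2019} made the fluctuation part of the training loss of a neural network. \citet{nie2021} treated continuous treatments by letting it be a spline in the dose, and obtained a convergence rate for squared-error loss. \citet{li2025} extended the method to EDF outcomes. Their main result (Theorem~4.10, restated with all its hypotheses as Theorem~C.6) concerns the Average Dose Canonical Function (ADCF) $\psi$ and reads
\begin{equation}\label{eq:original}
\|\psitr-\psi\|_{L^2}=O_p\bigl(n^{-1/3}\sqrt{\log n}+r_1(n)r_2(n)+r_2(n)^2\bigr).
\end{equation}

Theirs is the only argument for \eqref{eq:original} that we know. It derives an influence function and a von Mises expansion for discrete treatments, and transfers both to a sieve projection of $\psi$. It then bounds the remainder through the inverse Gram matrix and the stochastic term by chaining. For the resulting estimation rate it refers to \citet{kennedy2017} and \citet{nie2021}, who study least-squares fits. It also uses a bound on the fitted spline coefficients without deriving it. That bound matters, because the Bernoulli and Poisson losses are strongly convex only on bounded sets.

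We work directly with the values of the loss. The external tools are symmetrization, contraction and textbook properties of B-splines. The paper makes three contributions.
\begin{enumerate}
\item \textbf{An exact identity.} One explicit fluctuation cancels the plug-in error on the observed covariates at every dose. This identity and one use of the mean value theorem replace the semiparametric analysis (Section~\ref{sec:exact}).
\item \textbf{Boundedness of the fitted spline.} A one-paragraph deterministic argument bounds the minimizer uniformly in the number of knots (Lemma~\ref{lem:chain}).
\item \textbf{A sharper rate.} We obtain \eqref{eq:original} without the logarithm, as one case of a bound for a range of spline dimensions (Theorem~\ref{thm:main}).
\end{enumerate}
We make one condition explicit: the canonical parameters stay away from the boundary of the parameter space. For steep families, including all those named by \citet{li2025}, this follows from their hypotheses. For other families \eqref{eq:original} can be false without it (Remark~\ref{rem:hyp}).

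\section{Problem Statement and Notations}

The data $(X_i,A_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,A,Y)$. The treatment $A\in[0,1]$ has conditional density $\pi(a\mid x)$ given $X=x$. Given $(X,A)=(x,a)$, the outcome has the nondegenerate EDF density
\[
\exp\Bigl\{\frac{y\theta-\kappa(\theta)}{\varphi}+\xi(y;\varphi)\Bigr\},\qquad \theta=\theta(x,a)\in\Theta .
\]
We set $\kappa=+\infty$ outside the interval $\Theta$. Then $\kappa$ is convex on $\mR$, and it is smooth with $\kappa''>0$ in the interior of $\Theta$. The conditional mean is $\mu=\kappa'(\theta)$ and the canonical link is $h=(\kappa')^{-1}$. The target is the ADCF
\[
\psi(a)=\mE\,h(\mu(X,a))=\mE\,\theta(X,a).
\]

\paragraph{Notation}
The empirical measure is $\mP_n$. For a possibly random function $f(x,a)$ we put
\[
\bar f(a)=\frac1n\sum_{i=1}^n f(X_i,a),\qquad
\tP f=\frac1n\sum_{i=1}^n\int_0^1 f(X_i,a)\,\pi(a\mid X_i)\,da .
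\]
For nonrandom $f$, $\tP f$ is the conditional mean of $\mP_nf$ given the covariates. With independent random signs $\tau_i$, let $\Rad_n(\cF)=\mE\sup_{f\in\cF}|n^{-1}\sum_i\tau_if(X_i,A_i)|$. Suprema are assumed measurable. The norm $\|\cdot\|_{L^2}$ refers to Lebesgue measure on $[0,1]$, and $|\cdot|_2$, $|\cdot|_\infty$ are vector norms. The letters $c,C$ denote positive nonrandom constants that do not depend on $n$ and may change between occurrences.

\section{Targeted Estimator}

Let $\cU$ and $\cQ$ be the classes of outcome and propensity models, which may depend on $n$. Let $\cB_{K_n}$ be a spline space of dimension $K_n$. Targeted regularization chooses $(\hat\mu,\hat\pi,\hat\epsilon)\in\cU\times\cQ\times\cB_{K_n}$ to minimize a loss $\mathcal L+\beta\cR$, where $\beta>0$ and $\mathcal L$ does not involve the spline. Write
\[
\hat\theta=h(\hat\mu),\qquad H=\frac{h'(\hat\mu)}{\hat\pi}=\frac1{\kappa''(\hat\theta)\,\hat\pi}.
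\]
At $(\hat\mu,\hat\pi)$, the regularization term and the estimator are
\[
\cR(\epsilon)=\mP_n\bigl[\kappa(\hat\theta+\epsilon H)-Y(\hat\theta+\epsilon H)\bigr],
\qquad
\psitr(a)=\frac1n\sum_{i=1}^n\bigl\{\hat\theta(X_i,a)+\hat\epsilon(a)H(X_i,a)\bigr\}.
\]
We use only one consequence of the joint minimization: \emph{$\hat\epsilon$ minimizes $\cR$ over $\cB_{K_n}$}. The fits $\hat\mu$ and $\hat\pi$ may depend on the whole sample in any way.

\section{Methodology}

Sections~\ref{sec:exact}--\ref{sec:bounded} present the three ingredients of the proof. Section~\ref{sec:rate} states the theorem and Section~\ref{sec:examples} specializes it. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact Bias Correction}\label{sec:exact}

The estimator is affine in $\hat\epsilon(a)$, so we can solve for the fluctuation that would make it equal to $\bar\theta(a)$. Define this fluctuation and its residual by
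\begin{equation}\label{eq:oracle}
\epsilon^\circ(a)=\frac{\sum_i(\theta-\hat\theta)(X_i,a)}{\sum_iH(X_i,a)},
\qquad D=\theta-\hat\theta-\epsilon^\circ H .
\end{equation}
Then $\bar D\equiv0$, which gives
\begin{equation}\label{eq:identity}
\psitr-\psi=\bar H\,(\hat\epsilon-\epsilon^\circ)+(\bar\theta-\psi)
\end{equation}
and, for every bounded function $b$ of the dose,
\begin{equation}\label{eq:orth}
\tP[\,bD/\pi\,]=\int_0^1b(a)\bar D(a)\,da=0 .
\end{equation}
By \eqref{eq:identity}, we need to show that $\hat\epsilon$ is close to $\epsilon^\circ$. Equation \eqref{eq:orth} will cancel the first-order term in the slope of $\cR$ near $\epsilon^\circ$.

\subsection{Uniform Deviations}

Call a nonrandom class of functions of $(x,a)$, possibly depending on $n$, \emph{small} if its members are bounded by a constant and its Rademacher complexity is $O(n^{-1/2})$. The following lemma collects standard facts.

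\begin{lemma}[Small classes]\label{lem:small}
\leavevmode
\begin{enumerate}
\item[(a)] Smallness is preserved by sums, by products, and by composition with a fixed function that is Lipschitz on an interval containing the values of the class.
\item[(b)] If $\Phi(x,a)$ takes values in a Hilbert space and $\|\Phi\|\le C$, then $\{\langle w,\Phi\rangle:\|w\|\le C\}$ is small.
\item[(c)] If $\cF$ is small and $\theta$ takes values in a compact subset of the interior of $\Theta$, then
\[
\sup_{f\in\cF}\Bigl\{\bigl|(\mP_n-\tP)f\bigr|+\bigl|\mP_n[(Y-\mu)f]\bigr|\Bigr\}=O_p\bigl(n^{-1/2}\log n\bigr).
\]
\end{enumerate}
\end{lemma}

\subsection{Boundedness of the Fluctuation}\label{sec:bounded}

Between two adjacent knots, a spline of degree $m$ depends on $m+1$ consecutive coefficients. So $\cR$ is a sum of convex functions of the \emph{windows} $\alpha^j=(\alpha_j,\dots,\alpha_{j+m})$ of the coefficient vector $\alpha$. The next lemma bounds the minimizer of such a sum.

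\begin{lemma}[Bounded minimizers]\label{lem:chain}
Let $\rho,L>0$, and let $F_1,\dots,F_J:\mR^{m+1}\to(-\infty,\infty]$ be convex functions with
\[
F_j(u)\le0\quad\text{for }|u|_\infty\le\rho,\qquad F_j(u)\ge|u|_\infty-L\quad\text{for all }u .
\]
If $\alpha\in\mR^{J+m}$ minimizes $\sum_jF_j(\alpha^j)$, then $|\alpha|_\infty$ is bounded by a constant depending only on $m$, $\rho$ and $L$.
\end{lemma}

\subsection{Convergence Rate}\label{sec:rate}

\begin{assumption}[Regularity conditions]\label{as:main}
There are a constant $c_0$ and a compact interval $T$ in the interior of $\Theta$, both independent of $n$, such that the following hold.
\begin{enumerate}
\item[(i)] $\pi$ and the members of $\cQ$ take values in $[1/c_0,c_0]$, while $\mu$ and the members of $\cU$ take values in $\kappa'(T)$.
\item[(ii)] $\mu$ and the members of $\cU$ and $\cQ$ have second derivatives in $a$ bounded by $c_0$.
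\item[(iii)] $\Rad_n(\cU)$ and $\Rad_n(\cQ)$ are $O(n^{-1/2})$.
\item[(iv)] $\cB_{K_n}$ consists of the splines of fixed degree $m\ge1$ with equally spaced knots, and $K_n=o(\sqrt n/\log n)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, suppose that $\|\hat\pi-\pi\|_\infty=O_p(r_1(n))$ and $\|\hat\mu-\mu\|_\infty=O_p(r_2(n))$, where $r_1$ and $r_2$ need not tend to zero. Then
\[
\|\psitr-\psi\|_{L^2}=O_p\Bigl(K_n^{-2}+\sqrt{K_n/n}\,\log n+r_1(n)r_2(n)+r_2(n)^2\Bigr).
\]
In particular, $K_n\asymp n^{1/6}$ gives the rate $n^{-1/3}+r_1(n)r_2(n)+r_2(n)^2$, and hence \eqref{eq:original}.
\end{theorem}

\begin{remark}[Relation to the original hypotheses]\label{rem:hyp}
Except for the interval $T$, Assumption~\ref{as:main} is contained in Assumption~4.9 of \citet{li2025}, where $K_n\asymp n^{1/6}$. We do not need their conditions that $\pi$ be smooth, that one nuisance model be exact, or that a third class $\mathcal G$ have small complexity.

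In place of $T$, their Theorem~C.6 assumes that the true and fitted means are bounded and that $h'$ is bounded on their range (Assumption~C.1). These conditions yield $T$ whenever the family is \emph{steep}, meaning that $|\kappa'|\to\infty$ at each finite endpoint of $\Theta$. The Gaussian, Bernoulli, Poisson, Gamma, inverse Gaussian and negative binomial families are steep. In a non-steep family $\theta$ can reach the boundary of $\Theta$, and \eqref{eq:original} can then fail. Appendix~\ref{app:hyp} proves both claims.
\end{remark}

\begin{remark}[Other dimensions and binary treatment]
Taking $K_n\asymp n^{1/5}$ improves the term $n^{-1/3}$ to $n^{-2/5}\log n$. For $A\in\{0,1\}$ the same proof applies with the two points as cells, $m=0$, and sums in place of integrals. There is then no approximation error, and the rate is $n^{-1/2}\log n+r_1r_2+r_2^2$.
\end{remark}

\subsection{Exponential Family Examples}\label{sec:examples}

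\paragraph{Bernoulli and Poisson distributions.}
Here $H=1/\{\hat\pi\hat\mu(1-\hat\mu)\}$ and $H=1/(\hat\pi\hat\mu)$, respectively. Condition (i) keeps the means in a compact subset of $(0,1)$ or $(0,\infty)$. In both families $\inf\kappa''=0$, and Lemma~\ref{lem:chain} keeps the fit in a region where the curvature is bounded below.

\paragraph{Gaussian distribution.}
Here $\Theta=\mR$ and $\kappa''\equiv1$. The radius $\rho$ in Appendix~\ref{app:main} may be taken so large that the first case of Step~4 never occurs, and the ratio of second derivatives in \eqref{eq:mvt} equals one. The term $r_2^2$ therefore drops out, in agreement with \citet{nie2021}.

\section{Conclusion}

The rate of targeted regularization follows from two comparisons of loss values. Comparing the fitted spline with a locally shrunken copy of itself shows that it is bounded. Comparing it with an approximation of the exact correction \eqref{eq:oracle} gives the rate. The outcome distribution enters only through its exponential tails and the convexity and local smoothness of $\kappa$.

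\begin{thebibliography}{99}

\bibitem[Bartlett and Mendelson(2002)]{bartlett2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.}, 3:463--482, 2002.

\bibitem[Cattaneo et~al.(2024)]{cattaneo2024}
M.~D. Cattaneo, Y.~Feng, and B.~Shigida. Uniform estimation and inference for nonparametric partitioning-based M-estimators. arXiv:2409.05715, 2024.

\bibitem[Chen et~al.(2024)]{chen2024}
W.~Chen et~al. Doubly robust causal effect estimation under networked interference via targeted learning. arXiv:2405.03342, 2024.

\bibitem[Dan et~al.(2026)]{dan2026}
J.~Dan, B.~Li, L.~Deng, and Y.~Wang. Doubly robust estimation of causal effect on CVR with targeted regularization. arXiv:2608.13461, 2026.

\bibitem[de~Boor(2001)]{deboor2001}
C.~de~Boor. \emph{A Practical Guide to Splines}, revised edition. Springer, 2001.

\bibitem[Demko(1977)]{demko1977}
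S.~Demko. Inverses of band matrices and local convergence of spline projections. \emph{SIAM J. Numer. Anal.}, 14:616--619, 1977.

\bibitem[Kennedy et~al.(2017)]{kennedy2017}
E.~H. Kennedy, Z.~Ma, M.~D. McHugh, and D.~S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. B}, 79:1229--1245, 2017.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li et~al.(2025)]{li2025}
J.~Li, Z.~Yang, J.~Xu, E.~Hua, Z.~Zou, P.~Zhen, and J.~Guo. Targeted regularization for causal effect estimation with exponential dispersion family outcomes. arXiv:2502.07295, 2025.

\bibitem[Nie et~al.(2021)]{nie2021}
L.~Nie, M.~Ye, Q.~Liu, and D.~Nicolae. VCNet and functional targeted regularization for learning causal effects of continuous treatments. In \emph{ICLR}, 2021. arXiv:2103.07861.

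\bibitem[Rodriguez et~al.(2026)]{rodriguez2026}
V.~Rodriguez, K.~Diaz-Ordaz, B.~Lehmann, and M.~J. van~der~Laan. Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824, 2026.

\bibitem[Shi et~al.(2019)]{shi2019}
C.~Shi, D.~M. Blei, and V.~Veitch. Adapting neural networks for the estimation of treatment effects. In \emph{NeurIPS}, 2019.

\bibitem[van~de~Geer(2000)]{geer2000}
S.~van~de~Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

\bibitem[van~der~Laan et~al.(2024)]{vdl2024}
L.~van~der~Laan, M.~Carone, and A.~Luedtke. Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972, 2024.

\bibitem[van~der~Laan and Rose(2011)]{vdl2011}
M.~J. van~der~Laan and S.~Rose. \emph{Targeted Learning}. Springer, 2011.

\bibitem[Zaslavski(1998)]{zaslavski1998}
A.~J. Zaslavski. Existence and uniform boundedness of optimal solutions of variational problems. \emph{Abstr. Appl. Anal.}, 3(3--4), 1998.

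\end{thebibliography}

\appendix

\section{Related Works}

\paragraph{TMLE and Targeted Regularization}
The estimator and the rate \eqref{eq:original} are due to \citet{li2025}. The closest argument to ours is that of \citet{nie2021} for squared-error loss, and we take from it the idea of comparing $\hat\epsilon$ with an explicit ratio. Their ratio solves the population score equation, which has no closed-form solution for general $\kappa$. The ratio \eqref{eq:oracle} instead solves an equation for the estimator, which is linear for every EDF. \citet{chen2024} and \citet{dan2026} analyze targeted regularization under network interference and for conversion rates. Sieve-based targeting of other function-valued parameters is studied by \citet{vdl2024} and \citet{rodriguez2026}, through influence functions.

\paragraph{Convex M-Estimation and Splines}
The comparison in Step~4 below is the usual basic inequality \citep{geer2000}. Parts (a) and (b) of Lemma~\ref{lem:small} belong to the Rademacher calculus of \citet{bartlett2002}. The geometric weights in the proof of Lemma~\ref{lem:chain} were suggested by the exponential decay of inverses of band matrices \citep{demko1977}, which handles quadratic losses. Bounds on minimizers that are uniform in the length of the interval also occur in the calculus of variations \citep{zaslavski1998}. For convex losses, \citet{cattaneo2024} deduce uniform consistency of spline estimators from Euclidean consistency of the coefficients. Applied around $\epsilon^\circ$, that route would require $\sqrt{K_n}\,(r_1r_2+r_2^2)\to0$, which Lemma~\ref{lem:chain} avoids.

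\section{Proof Details}\label{app:proofs}

We use the following published facts.

\paragraph{Symmetrization and contraction}
\citep[Lemma~6.3 and Theorem~4.12]{ledoux1991}. For independent, not necessarily identically distributed $Z_i$,
\[
\mE\sup_f\Bigl|\sum_i\{f(Z_i)-\mE f(Z_i)\}\Bigr|\le2\,\mE\sup_f\Bigl|\sum_i\tau_if(Z_i)\Bigr| .
\]
For bounded $S\subset\mR^n$ and $M$-Lipschitz functions $g_i$ with $g_i(0)=0$,
\[
\mE\sup_{t\in S}\Bigl|\sum_i\tau_ig_i(t_i)\Bigr|\le2M\,\mE\sup_{t\in S}\Bigl|\sum_i\tau_it_i\Bigr| .
\]

\paragraph{B-splines}
\citep[Chapters IX and XII]{deboor2001}. The knots divide $[0,1]$ into $J=K_n-m\asymp K_n$ equal cells $I_1,\dots,I_J$, with indicators $\one_j$. Continue the knots with the same spacing outside $[0,1]$, so that the B-splines $B_1,\dots,B_{J+m}$ spanning $\cB_{K_n}$ are translates of one another. They are nonnegative and sum to one on $[0,1]$. On $I_j$ only $B_j,\dots,B_{j+m}$ are nonzero, and after rescaling the cell they form one fixed basis of the polynomials of degree at most $m$. By equivalence of norms on $\mR^{m+1}$, the spline $b_\alpha=\sum_k\alpha_kB_k$ therefore satisfies
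\begin{equation}\label{eq:spline}
c|\alpha^j|_\infty\le J\int_{I_j}|b_\alpha|\le\sup_{I_j}|b_\alpha|\le|\alpha^j|_\infty .
\end{equation}
Every $g$ with bounded second derivative is within $CJ^{-2}\|g''\|_\infty$ of $\cB_{K_n}$ in the supremum norm.

\subsection{Proof of Lemma \ref{lem:small} (Small classes)}

\begin{proof}
(a) Sums are immediate. For a Lipschitz function $g$, extend it to $\mR$ and apply contraction to $g-g(0)$. The constant $g(0)$ adds at most $|g(0)|n^{-1/2}$. Products follow from $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$.

(b) By Cauchy--Schwarz, the complexity is at most $C\bigl(\mE\|n^{-1}\sum_i\tau_i\Phi(X_i,A_i)\|^2\bigr)^{1/2}\le C^2n^{-1/2}$.

(c) Given the covariates, $\mP_nf$ has mean $\tP f$ and $\mP_n[(Y-\mu)f]$ has mean zero. Symmetrize conditionally on the covariates. The first term then has expected supremum at most $2\Rad_n(\cF)$. For the second, put $W_i=Y_i-\mu(X_i,A_i)$. Contraction with $g_i(t)=W_it$ bounds its expected supremum by
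\[
4\,\mE\Bigl[\max_i|W_i|\cdot\sup_{f\in\cF}\Bigl|\frac1n\sum_i\tau_if(X_i,A_i)\Bigr|\Bigr].
\]
For $|t|\le c$ we have $\mE[e^{tY}\mid X,A]=\exp\{(\kappa(\theta+t\varphi)-\kappa(\theta))/\varphi\}\le C$. By Jensen's inequality, the conditional mean of $\max_i|W_i|$ given all $(X_i,A_i)$ is at most $C\log n$. The display is thus at most $C\Rad_n(\cF)\log n$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:chain} (Bounded minimizers)}

\begin{proof}
Call the window $j$ \emph{low} if $|\alpha^j|_\infty\le L$. It suffices to bound a window $j_0$ that is not low. We shrink $\alpha$ around $j_0$, using weights that change only at low windows. Let $N(k)$ be the number of low windows $j<k$. Choose $q\in(0,1)$ with $(q^{-m}-1)L\le\rho$, and put
\[
v_k=q^{|N(k)-N(j_0)|}\in(0,1],\qquad\gamma_k=(1-v_k)\alpha_k\qquad(1\le k\le J+m).
\]
On window $j$,
\[
\gamma^j=(1-v_j)\alpha^j+v_ju,\qquad\text{where }u_k=(1-v_k/v_j)\alpha_k\quad(j\le k\le j+m).
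\]
If $|\alpha_k|\le L$, then $|u_k|\le(q^{-m}-1)L\le\rho$, because $|N(k)-N(j)|\le m$. If $|\alpha_k|>L$, then no window $i$ with $j\le i<k$ is low, since each contains $\alpha_k$. In that case $v_k=v_j$ and $u_k=0$. Thus $F_j(u)\le0$, and convexity gives $F_j(\gamma^j)\le(1-v_j)F_j(\alpha^j)$. The values $F_j(\alpha^j)$ are finite and $\alpha$ is a minimizer, so
\[
0\ge\sum_jv_jF_j(\alpha^j)\ge\sum_jv_j\bigl(|\alpha^j|_\infty-L\bigr)\ge|\alpha^{j_0}|_\infty-L-L\sum_{j\text{ low}}v_j .
\]
Distinct low windows have distinct values of $N$, so the last sum is at most $2/(1-q)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} (Convergence rate)}\label{app:main}

\begin{proof}
Put $e_1=\|\hat\pi-\pi\|_\infty$, $e_2=\|\hat\mu-\mu\|_\infty$ and $\delta=J^{-2}+e_1e_2+e_2^2$. By (i), $c\le H\le C$. Fix $\rho>0$ and a compact interval $T'\supset T$ in the interior of $\Theta$ such that $\hat\theta+tH\in T'$ whenever $|t|\le\rho$. Then
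\begin{equation}\label{eq:bregman}
\Lambda(t,u):=\kappa(t)-\kappa(u)-\kappa'(u)(t-u)\ge c\min\{|t-u|^2,|t-u|\}\qquad(t\in\mR,\ u\in T').
\end{equation}
Indeed, $\kappa''\ge c$ near $T'$ gives this for small $|t-u|$, and convexity in $t$ extends it to all $t$.

\medskip
\noindent\textbf{Step 1. Reduction to a spline.}
By \eqref{eq:oracle}, $|\theta-\hat\theta|$, $|\epsilon^\circ|$ and $|D|$ are at most $Ce_2$. A bounded function on $[0,1]$ with bounded second derivative has bounded first derivative. So by (i) and (ii), the functions $\theta$, $\hat\theta$, $H$ and hence $\epsilon^\circ$ are bounded by $C$, together with their first two derivatives in $a$. Choose $s\in\cB_{K_n}$ with $\|s-\epsilon^\circ\|_\infty\le CJ^{-2}$, and put $\Delta=\hat\epsilon-s$. Since $\mE\|\bar\theta-\psi\|_{L^2}^2=n^{-1}\int_0^1\operatorname{Var}\theta(X,a)\,da\le C/n$, identity \eqref{eq:identity} gives
\begin{equation}\label{eq:reduction}
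\|\psitr-\psi\|_{L^2}\le C\|\Delta\|_{L^2}+CJ^{-2}+O_p(n^{-1/2}).
\end{equation}

\medskip
\noindent\textbf{Step 2. Sampling error.}
By Lemma~\ref{lem:small}(b), the following classes are small:
\begin{itemize}
\item any single bounded function, such as $\theta$ or $1/\pi$;
\item $\{b_\alpha:|\alpha|_2\le1\}$ and $\{\one_j:j\le J\}$, with $\Phi=(B_k)_k$ and $\Phi=(\one_j)_j$;
\item the functions $g(a)$ with $|g|,|g'|\le C$, with $w=(g(0),g')$ and $\Phi(a)=(1,\one_{[0,a]})$ in $\mR\oplus L^2$.
\end{itemize}
The last class contains $\epsilon^\circ$. By (iii) and Lemma~\ref{lem:small}(a), there is then one small class that contains
\[
\one_j|b_\alpha|,\qquad\one_jb_\alpha H,\qquad b_\alpha H,\qquad b_\alpha D/\pi
\]
for every sample, every $j$ and all $|\alpha|_2\le1$. Let $\nu=O_p(n^{-1/2}\log n)$ be the supremum in Lemma~\ref{lem:small}(c) for this class. By homogeneity, the deviations of these four functions are at most $\nu|\alpha|_2$ for every $\alpha$. For the first two they are at most $C\nu|\alpha^j|_\infty$, because coefficients outside the window can be set to zero.

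Fix a sufficiently small constant $\eta>0$. By (iv), the event $J\nu\le\eta$ has probability tending to one, and we work on it from now on. Then \eqref{eq:spline} and the bounds on $\pi$ give
\begin{equation}\label{eq:local}
c|\alpha^j|_\infty\le J\,\mP_n[\one_j|b_\alpha|]\le C|\alpha^j|_\infty .
\end{equation}
Taking $b_\alpha\equiv1$ shows that $J\mP_n\one_j\le C$. Cauchy--Schwarz now yields $|\alpha^j|_\infty^2\le CJ\mP_n[\one_jb_\alpha^2]$. Summing over $j$ and using \eqref{eq:spline},
\begin{equation}\label{eq:norms}
\|b_\alpha\|_{L^2}^2+J^{-1}|\alpha|_2^2\le C\,\mP_nb_\alpha^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3. The fitted spline is bounded.}
Up to a term free of $\alpha$, $J\cR(b_\alpha)$ is the sum over $j$ of the convex functions
\[
G_j(\alpha^j)=J\,\mP_n\bigl[\one_j\Lambda(\hat\theta+b_\alpha H,\theta)\bigr]-J\,\mP_n\bigl[(Y-\mu)\one_jb_\alpha H\bigr].
\]
By Step~2, the second term has absolute value at most $C\eta|\alpha^j|_\infty$. The quantity $\Lambda(\hat\theta+b_\alpha H,\theta)$ is at most $C$ where $|b_\alpha|\le\rho$, and by \eqref{eq:bregman} it is at least $c|b_\alpha|-C$ everywhere. For small $\eta$, \eqref{eq:local} therefore gives
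\[
G_j(u)\le C\quad\text{for }|u|_\infty\le\rho,\qquad G_j(u)\ge c|u|_\infty-C\quad\text{for all }u .
\]
Lemma~\ref{lem:chain} with $F_j=(G_j-C)/c$ shows that $\|\hat\epsilon\|_\infty\le C$. Hence $\|\Delta\|_\infty\le C$.

\medskip
\noindent\textbf{Step 4. Comparing the two losses.}
We claim that
\begin{equation}\label{eq:claim}
\|\Delta\|_{L^2}\le C(\nu\sqrt J+\delta).
\end{equation}
Suppose first that $\|s\|_\infty>\rho$. Then $e_2+J^{-2}\ge c$ by Step~1, so $\delta\ge c$, and \eqref{eq:claim} follows from Step~3.

Otherwise $\theta_s=\hat\theta+sH$ takes values in $T'$. Since $\Delta$ is bounded, \eqref{eq:bregman} gives the first inequality in
\begin{equation}\label{eq:basic}
c\,\mP_n\Delta^2\le\mP_n\Lambda(\theta_s+\Delta H,\theta_s)\le\mP_n\bigl[\Delta H\{Y-\kappa'(\theta_s)\}\bigr].
\end{equation}
The second is a rearrangement of $\cR(\hat\epsilon)\le\cR(s)$. By the mean value theorem, at each $(x,a)$ there is a $t$ between $\theta$ and $\theta_s$ such that
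\begin{equation}\label{eq:mvt}
\begin{aligned}
H\{\mu-\kappa'(\theta_s)\}
&=\frac{\kappa''(t)}{\kappa''(\hat\theta)\,\hat\pi}\,(\theta-\theta_s)\\
&=\Bigl\{\frac1\pi+O(e_1+e_2+J^{-2})\Bigr\}\bigl\{D+O(J^{-2})\bigr\}
=\frac D\pi+O(\delta).
\end{aligned}
\end{equation}
Here the implied constants are nonrandom and uniform in $(x,a)$. We used that $|t-\hat\theta|\le C(e_2+J^{-2})$, that $\kappa''$ is Lipschitz on $T'$, and that $|D|\le Ce_2$.

Insert \eqref{eq:mvt} into \eqref{eq:basic} and subtract $\tP[\Delta D/\pi]$, which is zero by \eqref{eq:orth}. Writing $\Delta=b_\alpha$, we obtain from Step~2 and \eqref{eq:norms}
\begin{align*}
c\,\mP_n\Delta^2
&\le\mP_n[(Y-\mu)\Delta H]+(\mP_n-\tP)[\Delta D/\pi]+C\delta\,\mP_n|\Delta|\\
&\le2\nu|\alpha|_2+C\delta\,\mP_n|\Delta|
\;\le\;C(\nu\sqrt J+\delta)\,(\mP_n\Delta^2)^{1/2}.
\end{align*}
Thus $(\mP_n\Delta^2)^{1/2}\le C(\nu\sqrt J+\delta)$, and \eqref{eq:norms} gives \eqref{eq:claim}. The theorem follows from \eqref{eq:reduction} and \eqref{eq:claim}.
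\end{proof}

\subsection{Proof of Remark \ref{rem:hyp} (Relation to the original hypotheses)}\label{app:hyp}

This subsection only compares hypotheses. It is not used in the proof of Theorem~\ref{thm:main}.

\paragraph{Steep families.}
The bounds on the means and on $h'$ say that $\theta$ and $\hat\theta$ take values in $S=\{t:|\kappa'(t)|\le C,\ \kappa''(t)\ge c\}$. Steepness keeps $S$ away from any finite endpoint of $\Theta$. Suppose that $S$ were unbounded above. Then $\kappa'(t)$ has a finite limit $y_+$ as $t\to\infty$, and $y_+$ is the upper endpoint of the support of $Y$. Put $V=y_+-Y\ge0$, and let $\mE_t$ denote expectation under the parameter $t$. We have $\mE_tV\to0$. Also $\mE_tV^3$ is nonincreasing, since its derivative is $\operatorname{Cov}_t(V^3,Y)/\varphi\le0$. Hence
\[
\varphi\kappa''(t)\le\mE_tV^2\le(\mE_tV\cdot\mE_tV^3)^{1/2}\to0,
\]
which contradicts the definition of $S$. The same argument applies at $-\infty$. So $S$ lies in a compact interval $T$ in the interior of $\Theta$.

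\paragraph{A non-steep counterexample.}
Take densities proportional to $e^{\theta y}y^{-5}$ on $[1,\infty)$. Then $\Theta=(-\infty,0]$, and $\kappa$ is three times continuously differentiable up to $0$, with $\kappa''>0$. Let $X$ be uniform on $\{0,1\}$, let $A$ be independent and uniform on $[0,1]$, and let $\theta(x,a)=-x$. With $r=n^{-1/4}$, take the one-element classes given by $\hat\pi=\pi=1$ and $\hat\theta(x,a)=-(1+r)x$, and let $K_n\asymp n^{1/6}$. The boundedness, smoothness and complexity conditions of \citet{li2025} hold, with $r_1=0$ and $r_2=r$.

Finiteness of the loss forces $\hat\epsilon(A_i)\le0$ whenever $X_i=0$. Since $\bar H$ is a positive constant in $a$, the error
\[
b=\psitr-\psi=\tfrac12-(1+r)\mP_nX+\bar H\hat\epsilon
\]
is a spline. With probability tending to one, $b(A_i)\le-r/3$ for at least $n/3$ indices $i$. By Hoeffding's inequality, also $\max_jJ\mP_n\one_j\le2$ with probability tending to one. On these events \eqref{eq:spline} gives $\|b\|_{L^2}^2\ge c\,\mP_nb^2\ge cr^2$. The error is thus at least $cn^{-1/4}$, whereas \eqref{eq:original} would make it $O_p(n^{-1/3}\sqrt{\log n})$.

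\end{document}
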